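\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[parfill]{parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Minimax Regret for Lipschitz Risk Functionals\\ in Reinforcement Learning}
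\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that learns by trial and error is often judged by more than its average return. Many of the relevant criteria are Lipschitz risk functionals, that is, functions of the return CDF that are $L$-Lipschitz in the sup norm. Regret of order $\sqrt K$ over $K$ episodes is known to be attainable for this class, but the optimal dependence on the size of the problem has been open. We determine it for tabular episodic Markov decision processes with $S$ states, $A$ actions, horizon $H\gtrsim\log S$ and arbitrary unknown real-valued rewards. The minimax regret is $\wt\Theta(L\min\{K,H\sqrt{SAK}\})$. The dependence on $S$ and $A$ is the same as for the expected return, but the class as a whole is harder by a factor $\sqrt H$. This factor is governed by the precision of the rewards: for $B$-bit rewards it becomes $\sqrt{\min\{H,B\}}$. Our algorithm, \emph{Optimistic Distribution Rehearsal} (ODR), requires no convexity or monotonicity of the functional and no density or moment condition on the rewards. The lower bound holds for one fixed functional, L\'evy's concentration function.
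\end{abstract}

\section{Introduction}

Inventory control, portfolio management and treatment planning are often posed as episodic Markov decision processes (MDPs). In each episode an agent takes $H$ actions and collects $H$ rewards, whose sum is the return. When the dynamics are unknown, the agent has to explore, and the cost of exploring is measured by regret. For the expected return this cost is well understood. With rewards in $[0,1]$, the minimax regret is $\wt\Theta(H\min\{K,\sqrt{SAHK}\})$ \cite{azar,domingues,zhang}.

A decision maker may care instead about the lower tail of the return, its variability, or the chance that it stays within a tolerance. Huang et al.~\cite{huang} collected such objectives into the class of \emph{Lipschitz risk functionals}, whose value moves by at most $L$ times the sup-norm change in the CDF. For bounded returns the class contains conditional value-at-risk (CVaR), mean-variance, and many distortion and prospect-theoretic criteria. It also contains the mean, with $L=H$, so the risk-neutral rate can be written as $L\sqrt{SAHK}$.

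Is every Lipschitz risk as easy to learn as the mean? Chen et al.~\cite{chen24} proved $\sqrt K$ regret for the whole class, but in tabular problems their least-squares bound grows at least like $S^{3/2}A$. For a subclass, Bastani et al.~\cite{bastani} obtained $S^{3/2}\sqrt A$ and left the removal of the extra factor $S$ to future work. Sharp rates have since been found for CVaR \cite{wks,chen26}, using its representation by a one-parameter family of utilities. A general Lipschitz risk has no such representation. It need not be convex or concave, and it can change by $L$ under an arbitrarily small rounding of the rewards.

We show that the answer is yes for the dependence on $S$ and $A$, and no for the dependence on $H$. Let $d=\min\{H,B\}$ if the rewards have $B$ bits, and $d=H$ if they are arbitrary real numbers. For $S,A\ge2$, $H\ge\max\{36,4\log_2S\}$, $d\ge8$ and every $K$, the minimax regret over $L$-Lipschitz risks is
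\begin{equation}\label{eq:rate}
\wt\Theta\Big(L\min\big\{K,\ \sqrt{d\,SAHK}\big\}\Big).
\end{equation}
The upper bound (Theorem~\ref{thm:upper}) holds for all parameter values, and it exceeds the lower bound (Theorem~\ref{thm:lower}) by a factor $O(\log^2(SAHK))$.

The upper bound comes from controlling the whole return CDF. The agent picks an optimistic target CDF (Section~\ref{sec:plan}) and looks for a mixture of policies that matches the target in sup norm. It does so by running an online learner on stored transitions (Section~\ref{sec:rehearse}). The resulting algorithm, ODR, then deploys the mixture (Section~\ref{sec:odr}). The risk functional enters only through the choice of target. For the lower bound, we hide a parity function in the digits of the return, so that telling a good action from a bad one takes of order $d/\varepsilon^2$ trials when their values differ by $\varepsilon$ (Section~\ref{sec:lower}).

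\section{Related Work}

General functionals of the reward distribution have been studied in multi-armed bandits \cite{cassel,kock}, in off-policy evaluation \cite{huang} and in offline policy learning \cite{wan}. A bandit arm has a single CDF, which can be estimated directly. In an MDP, good risk-sensitive policies depend on the reward accumulated so far \cite{bauerle}, and this makes them far more numerous than the Markov policies.

For tabular MDPs with step-independent dynamics and normalized returns, Wang et al.~\cite{wks} obtain the minimax CVaR regret under a density assumption, which Chen~\cite{chen26} removes. Ch\'avez and Li~\cite{chavez} give generative-model bounds for risks $\min_\theta\E f_\theta(G)$, where $G$ is the total cost, $\theta$ is finite-dimensional and $f_\theta$ is Lipschitz. Extra factors of $H$ appear in upper bounds for trajectory-level rewards \cite{chatterji}. We know of no earlier lower bound that separates Lipschitz risks from the mean after normalizing by $L$.

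Our proofs use several existing ideas. The bonus proportional to $1/n$ and the form of approximate optimism that it provides are due to Lee and Oh~\cite{leeoh}. Disjoint doubling batches, with a union bound over the order in which they fill, are due to Zhang et al.~\cite{zhang}. Matching target statistics by online learning against a planner goes back to \cite{syed,miryoosefi}, and simulating a learner from queues of logged transitions to \cite{mandel}. Huang et al.~\cite{huang} approximate monotone functions by averages of threshold indicators in order to prove uniform concentration. We use this approximation at all dyadic scales and bound the variance of each increment separately. A related argument, with covers of reward functions and a one-sided variance estimate, is given by Wang~\cite{yuewang} for multi-objective problems with a generative model. Our lower bound uses the tree and waiting construction of \cite{domingues}, with a new problem attached to each action.

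The closest results are those of \cite{bastani} and \cite{chen24}. The former treats weighted averages of quantiles with an $L_G$-Lipschitz weighting function and obtains regret $\wt O(L_GH^{3/2}S^{3/2}\sqrt{AK})$. The latter treats all Lipschitz risks, with known reward distributions and general function approximation. Its model-based least-squares bound is $\wt O(LH\sqrt{K\dim_E\log\mathfrak N})$, where $\dim_E$ is an eluder dimension and $\mathfrak N$ is a covering number of the model class. With the tabular values $\dim_E\asymp SA$ and $\log\mathfrak N\gtrsim S^2A$, this expression is at least $LHS^{3/2}A\sqrt K$. Theorem~\ref{thm:upper} improves on it by a factor $S\sqrt A$ and allows unknown rewards.

\section{Problem Setting}

An MDP has a set $\mathcal S$ of $S$ states, $A$ actions, a horizon $H$ and a fixed initial state $s_1$. We call $z=(h,s,a)$ a \emph{triple} and write $Z=SAH$ for the number of triples. Taking action $a$ in state $s$ at step $h$ produces a reward and a next state $(r,s')\sim P_z$, where $P_z$ is an arbitrary unknown distribution on $\Real\times\mathcal S$. We write $y_h=r_1+\dots+r_{h-1}$, and $G=y_{H+1}$ is the return.

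The rewards have \emph{$B$ bits}, for an integer $B\ge1$, if they lie in $\{0,\kappa,\dots,(2^B-1)\kappa\}$ for some $\kappa>0$. We set $B=\infty$ when no such assumption is made. The agent knows $d=\min\{H,B\}$.

Policies may be randomized and history dependent. This includes mixtures, which draw one of finitely many policies at the start of an episode. Let $F^\pi$ be the law of $G$ under $\pi$. We identify a law $F$ with its CDF, and we write $F(I)$ for the probability of a set $I$ and $F(u)=\int u\,dF$. Given an objective $\rho$ to be maximized, the agent chooses a policy $\pi^k$ before episode $k$ and observes one trajectory of it. As in \cite{bastani,chen24}, its regret is
\[
\Reg(K)=\sum_{k=1}^K\Big(\sup_\pi\rho(F^\pi)-\rho(F^{\pi^k})\Big).
\]

It is convenient to draw all outcomes in advance. Each triple $z$ has a \emph{tape} of i.i.d.\ draws from $P_z$, the tapes are independent, and the $n$th real visit to $z$ reveals the $n$th entry of its tape. Throughout, we use the parameters
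\[
\Lambda=\lceil\log_2(4ZK)\rceil,\qquad
\lambda=\min\Big\{\frac1{96\Lambda},\sqrt{\frac{dZ\Lambda^3}{K}}\Big\},\qquad
T=\lfloor K/12\rfloor .
\]

\section{Lipschitz Risks and Threshold Utilities}\label{sec:risks}

This section recalls the class of objectives and introduces the utility functions through which the agent controls a CDF. All proofs are in the appendices.

\subsection{The Class of Objectives}

\begin{definition}[Lipschitz Risk Functional \cite{huang}]
A real function $\rho$ of distributions on $\Real$ is $L$-Lipschitz if $|\rho(F)-\rho(F')|\le L\|F-F'\|_\infty$ for all $F,F'$.
\end{definition}

We take $L>0$ and assume that $\rho$ is Borel measurable for the weak topology. A functional defined only for distributions on a closed interval extends to all distributions, with the same $L$, by clipping the return to that interval. Since $\|F-F'\|_\infty\le1$, we always have $\Reg(K)\le LK$.

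Besides the examples in \cite{huang}, the class contains L\'evy's concentration function
\[
\rho_\omega(F)=\sup_{c\in\Real}F\big([c,c+\omega]\big),\qquad\omega\ge0,
\]
which is $2$-Lipschitz. Maximizing $\rho_\omega$ makes the return predictable to within a tolerance $\omega$. The quantity $1-\rho_\omega$ is the analogue of the variance $\inf_c\E(G-c)^2$ for a zero-one loss.

\subsection{Threshold Utilities}

A \emph{ray} is a set of the form $(-\infty,c]$ or $[c,\infty)$, or the empty set. Taking monotone limits shows that $\|F-F'\|_\infty=\sup_I(F(I)-F'(I))$, where $I$ ranges over rays. Once $F$ is fixed, few rays are needed.

\begin{lemma}[Quantile Tests]\label{lem:grid}
For every $F$ there is a family $\cJ(F)$ of at most $2K$ rays such that every ray $I$ contains some $I'\in\cJ(F)$ with $F(I)\le F(I')+1/K$. Consequently, for every $F'$,
\[
\|F-F'\|_\infty\le\max_{I\in\cJ(F)}\big(F(I)-F'(I)\big)+1/K .
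\]
\end{lemma}

Let $\cU$ be the set of finite convex combinations of indicators of rays, and let $\cU_j\subset\cU$ consist of the averages of $2^j$ such indicators, with repetitions allowed. Write $\beta_j=2^{1-j}$.

\begin{lemma}[Dyadic Approximation]\label{lem:dyadic}
For every $u\in\cU$ there are $u^{(j)}\in\cU_j$, $j\ge1$, such that $0\le u-u^{(j)}\le\beta_j$ for $j\ge1$ and $0\le u^{(j)}-u^{(j-1)}\le\beta_j$ for $j\ge2$.
\end{lemma}

\section{Matching a Target CDF}\label{sec:match}

We now describe how to choose an optimistic target and how to find a policy that matches it. In this section we suppose that the tapes can be read at will. Section~\ref{sec:odr} shows that, with high probability, every entry that is needed has already been observed.

\subsection{Optimistic Planning}\label{sec:plan}

Let $\cN=\{4\Lambda,8\Lambda,16\Lambda,\dots\}\cap[1,K]$. For $n\in\cN$, the \emph{batch} $(z,n)$ consists of entries $n/2+1,\dots,n$ of tape $z$, and $\wh P_{z,n}$ is its empirical distribution. The batches are disjoint, and there are fewer than $Z\Lambda$ of them. A \emph{level vector} $\nu$ assigns a value $\nu(z)\in\{0\}\cup\cN$ to each triple.

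Given $\nu$ and $u\in\cU$, set $V^u_{H+1}(s,y)=u(y)$ and $V^u_h(s,y)=\max_aQ^u_h(s,y,a)$, where, for $z=(h,s,a)$ and $n=\nu(z)$,
\begin{equation}\label{eq:bellman}
Q^u_h(s,y,a)=
\begin{cases}
1,&n=0,\\[2pt]
\min\Big\{1,\ \dfrac{12d\Lambda}{\lambda n}+\displaystyle\int V^u_{h+1}(s',y+r)\,\wh P_{z,n}(dr,ds')\Big\},&n>0.
\end{cases}
\end{equation}
The \emph{greedy policy} for $u$ takes the first maximizing action at $(s_h,y_h)$. Backward induction shows that $V^u_h\in[0,1]$ and that
\begin{equation}\label{eq:props}
0\le u-v\le c\ \Longrightarrow\ 0\le V^u_h-V^v_h\le c,
\qquad
V^u_h(s,y+r)=V_h^{u(y+\cdot)}(s,r).
\end{equation}
The set of \emph{plausible} return distributions is
\[
\cC_\nu=\big\{F:\ F(u)\le V^u_1(s_1,0)+\lambda+1/K\ \text{ for all }u\in\cU\big\}.
\]
It is nonempty. For instance, it contains the return law of any policy in the empirical model, if the return is set to $0$ upon meeting a triple of level $0$.

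\begin{lemma}[Optimism]\label{lem:optimism}
Fix a policy $\pi$. With probability at least $1-1/K$, we have $F^\pi\in\cC_\nu$ for every level vector $\nu$.
\end{lemma}

The bonus in \eqref{eq:bellman} does not have to pay for the size of $\cU$, because the value of a fixed policy is linear in $u$ and only the rays in $\cJ(F^\pi)$ need to be controlled.

\subsection{Rehearsal on Stored Transitions}\label{sec:rehearse}

A policy that attains a target in the empirical model may owe its success to sampling noise. We therefore test candidate policies on tape entries that the planner has not yet seen. The \emph{rehearsal} is a sequence of $T$ simulated episodes, divided into blocks. It keeps counters $N(z)$, initially zero, and block $i$ proceeds as follows.

\begin{enumerate}
\item Let $\nu(z)$ be the largest element of $\{0\}\cup\cN$ that is at most $N(z)$. The vector $\nu$ stays fixed during the block.
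\item Choose a target $F_i\in\cC_\nu$ with $\rho(F_i)\ge\sup_{\cC_\nu}\rho-L/K$.\footnote{The constraints defining $\cC_\nu$ need only be imposed for rational weights and endpoints, so they describe a Borel set. A universally measurable choice therefore exists \cite[Proposition~7.50]{bs}.} Reset the weights $w_t$ to be uniform on $\cJ(F_i)$.
\item In simulated episode $t$, run the greedy policy $\pi_t$ for $u_t=\sum_Iw_t(I)\Ind_I$. Whenever it selects a triple $z$, increase $N(z)$ by one. If $\nu(z)=0$, \emph{abort} the episode. Otherwise use entry $N(z)$ of tape $z$ as the outcome.
\item Put $X_t(I)=1$ for all $I$ if the episode was aborted. Otherwise put $X_t(I)=\Ind_I(G_t)$, where $G_t$ is its return. Update $w_{t+1}(I)\propto w_t(I)\exp\big(\lambda(F_i(I)-X_t(I))\big)$.
\item End the block if some counter was raised to an element of $\cN$ in this episode, or if $t=T$. Otherwise return to step 3.
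\end{enumerate}

There are at most $Z\Lambda$ blocks and at most $4Z\Lambda$ aborted episodes. While $\nu(z)=n>0$, the simulated visits to $z$ use only entries $n+1,\dots,2n$, so there are at most $n$ of them. The main estimate is that the planner's values are accurate on average, even though the utilities $u_t$ depend on the data.

\begin{lemma}[Planning Error]\label{lem:planning}
With $V^{u_t}$ computed from the level vector of the block containing $t$,
\[
\E\sum_{t=1}^T\Big(V^{u_t}_1(s_1,0)-\sum_Iw_t(I)X_t(I)\Big)\le160\lambda T+\frac{66\,dZ\Lambda^3}{\lambda}.
\]
\end{lemma}

The parameter $d$ appears because, on a given batch, the planner evaluates a utility at no more than $e^{d\Lambda}$ points. Locating one threshold among them takes $O(d\Lambda)$ bits. The $j$th approximation in Lemma~\ref{lem:dyadic} has $2^j$ thresholds, but it changes the value by only $\beta_j$, so all scales cost the same.

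Let $T_i$ be the length of block $i$, and let $\bar\pi_i$ be the uniform mixture of its policies $\pi_t$.

\begin{theorem}\label{thm:match}
The rehearsal satisfies
\[
\E\sum_iT_i\,\big\|F_i-F^{\bar\pi_i}\big\|_\infty\le162\lambda T+\frac{70\,dZ\Lambda^3}{\lambda}.
\]
\end{theorem}

\section{Optimistic Distribution Rehearsal}\label{sec:odr}

ODR (Algorithm~\ref{alg:odr}) alternates between rehearsing a block and deploying its mixture for twelve times as many real episodes. Let $R(z)$ count the real visits to $z$.

\begin{algorithm}[H]
\KwIn{Number of episodes $K$, risk functional $\rho$ with Lipschitz constant $L$, parameter $d$.}
\For{$i=1,2,\dots$, until $T$ episodes have been simulated}{
Compute the level vector $\nu$ of block $i$\;
\lIf{$R(z)<2\nu(z)$ for some $z$}{declare failure and leave the loop}
Rehearse block $i$ on the stored transitions\;
Play $\bar\pi_i$ for $12T_i$ real episodes and store their transitions\;
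}
Play any fixed policy in the remaining episodes\;
\caption{Optimistic Distribution Rehearsal (ODR)}\label{alg:odr}
\end{algorithm}

A block reads no entry of tape $z$ beyond $2\nu(z)$, so ODR uses only data that it has observed. Deployment visits each triple in proportion to the rehearsal's use of it, and this keeps the stored data from running out.

\begin{lemma}\label{lem:supply}
ODR declares failure with probability at most $1/K$.
\end{lemma}

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ such that, for every MDP, every $L$-Lipschitz $\rho$ and every $K$, ODR satisfies
\[
\E\,\Reg(K)\le L\min\Big\{K,\ C\Lambda^2\sqrt{d\,SAHK}\Big\}.
\]
In particular, $\E\,\Reg(K)\le CL\Lambda^2H\sqrt{SAK}$ for arbitrary real-valued rewards.
\end{theorem}

When the objective tolerates rounding, the agent can reduce the precision itself.

\begin{corollary}\label{cor:round}
Suppose that the rewards lie in $[0,1]$, that $\rho$ is $L$-Lipschitz, and that changing a $[0,H]$-valued return by at most $c$ almost surely changes $\rho$ by at most $L'c$. Then ODR, run on rewards rounded to $B$ bits, has expected regret at most $CL\Lambda^2\sqrt{B\,SAHK}+2L'HK2^{-B}$.
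\end{corollary}

\begin{remark}[Weighted Quantiles]
The objectives of \cite{bastani} have $L=HL_G$ and $L'=1$. Taking $B=\lceil\log_2(2K)\rceil$ gives expected regret $\wt O(L_GH^{3/2}\sqrt{SAK})$, which removes the factor $S$ discussed there.
\end{remark}

\section{A Matching Lower Bound}\label{sec:lower}

The factor $d$ in Theorem~\ref{thm:upper} is necessary, even for an agent that only has to recommend a good policy at the end.

\begin{theorem}\label{thm:lower}
Let $S,A\ge2$, $H\ge\max\{36,4\log_2S\}$, $8\le B\le\infty$, $K\ge1$ and $\omega\ge0$. For every algorithm that interacts for $K$ episodes and outputs a policy $\wh\pi$, there is an MDP with $B$-bit rewards on which
\[
\E\Big[\sup_\pi\rho_\omega(F^\pi)-\rho_\omega(F^{\wh\pi})\Big]\ge\frac1{1300}\min\Big\{1,\sqrt{\frac{d\,SAH}{K}}\Big\}.
\]
Likewise, every algorithm has $\E\,\Reg(K)\ge\frac1{1300}\min\{K,\sqrt{d\,SAHK}\}$ for $\rho_\omega$ on some such MDP. If $S\ge d^2$, both claims hold even when the reward is a known function of $(h,s,a,s')$.
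\end{theorem}

In the hard MDPs, the agent chooses one of $\Omega(SAH)$ actions, which pays a random reward. It then has $\Theta(d)$ steps in which to steer the return to a value of its own choosing. Each value can be reached only when the digits of the random reward pass a check, and different values impose different checks. For one action, one of exponentially many parity checks passes with probability $\frac12+\varepsilon$. For all other actions, every check passes with probability at most $\frac12$. The agent must find the action without knowing which parity to examine.

Applying Theorem~\ref{thm:lower} to $\frac L2\rho_\omega$ and combining it with Theorem~\ref{thm:upper} proves \eqref{eq:rate}.

\begin{remark}[Sample Complexity]
The policy of a uniformly chosen episode of ODR has expected suboptimality $\E\,\Reg(K)/K$. Under the conditions of Theorem~\ref{thm:lower}, and for $\varepsilon<L/2600$, the number of episodes needed to reach expected suboptimality $\varepsilon$ is therefore $\wt\Theta(L^2d\,SAH/\varepsilon^2)$.
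\end{remark}

\section{Discussion}

We have determined the minimax regret for Lipschitz risk functionals in tabular MDPs up to logarithmic factors. Relative to the mean, the only additional cost is $\sqrt{\min\{H,B\}}$. It arises when the objective is sensitive to the return at exponentially many locations. Several questions remain.

\paragraph{Computation.} Our guarantees are statistical. ODR maximizes $\rho$ over $\cC_\nu$, and \eqref{eq:bellman} may involve exponentially many partial sums. Some hardness is inherent, since maximizing the $2$-Lipschitz functional $F\mapsto F(\{c\})$ in a known deterministic MDP includes the subset sum problem.

\paragraph{Monotone Functionals.} The concentration function is not monotone under stochastic dominance. Corollary~\ref{cor:round} removes the factor $\sqrt H$ for bounded rewards and functionals that are both monotone and translation equivariant. We do not know whether monotonicity alone is enough.

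\paragraph{Restricted Dynamics.} The lower bound uses step-dependent dynamics, and its version with known rewards uses $S\ge d^2$. Theorem~\ref{thm:upper} also covers step-independent dynamics and known rewards with few states, but it may not be tight in those cases.

\newpage
\appendix

\section{Proofs for Threshold Utilities (Section~\ref{sec:risks})}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
Let $\cJ(F)$ contain the empty set and, for each $l=1,\dots,K-1$, the smallest lower ray and the smallest upper ray of mass at least $l/K$. These exist because rays are closed. Given a ray $I$, put $l=\min\{\lfloor KF(I)\rfloor,K-1\}$. Take $I'=\emptyset$ if $l=0$, and otherwise take the $l$th ray with the same direction as $I$. Then $I'\subseteq I$ and $F(I')\ge l/K\ge F(I)-1/K$. The second claim follows because $F'(I)\ge F'(I')$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dyadic}]
Write $u=u_\downarrow+u_\uparrow$, where the two terms collect the lower and the upper rays and have total weights $w_\downarrow+w_\uparrow\le1$. Define
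\[
u^{(j)}=2^{-j}\big(\lfloor2^ju_\downarrow\rfloor+\lfloor2^ju_\uparrow\rfloor\big).
\]
Rounding lowers each term by less than $2^{-j}$, and passing from $j-1$ to $j$ raises each rounded term by $0$ or $2^{-j}$. This gives both inequalities. Next,
\[
\lfloor2^ju_\downarrow\rfloor=\sum_{l=1}^{\lfloor2^jw_\downarrow\rfloor}\Ind\{u_\downarrow\ge l2^{-j}\},
\]
and each set in this sum is a ray. The same holds for $u_\uparrow$. There are at most $2^j$ rays in all, and padding with empty sets shows that $u^{(j)}\in\cU_j$.
\end{proof}

\section{Proofs for CDF Matching (Section~\ref{sec:match})}

Write $\Gamma=4ZK$, so that $\Gamma\le2^\Lambda\le e^\Lambda$. At every moment, the past of the rehearsal and its current value functions are determined by the first $N(z)$ entries of each tape $z$. We take these entries as its filtration. Conditionally on them, the next entry of tape $z$ has law $P_z$. Hence, given its past, simulated episode $t$ is distributed as a true episode of $\pi_t$ stopped at the first triple of level $0$. The real counts $R(z)$ play no role in this appendix.

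\subsection{Proof: Optimism}

\begin{proof}[Proof of Lemma~\ref{lem:optimism}]
\emph{Nodes.} We first define a finite set of nodes at each step. Each node determines the current state $s$, the accumulated reward $y$, and the future behavior of $\pi$.

If $d=H$, the nodes are the histories that can be formed from $s_1$ by choosing arbitrary actions and taking each outcome from the first $K$ entries of the corresponding tape. Over steps $1,\dots,H$ there are at most $HA(AK)^{H-1}$ node--action pairs.

If $d=B<H$, the pairs $(s,y)$ are the states of a finite MDP. In a finite MDP, the state--action marginals of any policy are reproduced at every step by a randomized Markov policy \cite[Theorem~5.5.1]{puterman}. We may thus assume, without changing $F^\pi$, that $\pi$ depends only on $(h,s,y)$. The nodes are the pairs $(s,y)$ with $y$ a sum of $h-1$ grid values, and there are at most $ZH2^B$ node--action pairs.

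In both cases there are at most $2HZ\Gamma^{d-1}$ pairs. The nodes at step $h$ are independent of the tapes at step $h$, and following an entry of any batch leads from a node to a node.

\emph{Concentration.} Let $f(v)=v-\lambda(1-v^2)$. On $[0,1]$ this function is convex and $(1+2\lambda)$-Lipschitz, and $v-\lambda\le f(v)\le v$. Fix a node $\xi$ at step $h$ and an action $a$, with corresponding triple $z$, and fix $n\in\cN$ and $I\in\cJ(F^\pi)$. Let $W_I(r,s')$ be the probability that $G\in I$ if $a$ is taken at $\xi$, the outcome is $(r,s')$, and $\pi$ is followed afterwards. Then
\[
P_zf(W_I)=f(P_zW_I)+\lambda\Var_{P_z}W_I,\qquad \Var_{P_z}f(W_I)\le2\Var_{P_z}W_I .
\]
Since $e^x\le1+x+x^2$ for $x\le1$,
\[
P_z\exp\Big(\tfrac\lambda2\big(P_zf(W_I)-f(W_I)\big)\Big)\le\exp\Big(\tfrac{\lambda^2}2\Var_{P_z}W_I\Big).
\]
Condition on the tapes of earlier steps and apply Chernoff's bound to the $n/2$ entries of the batch. With probability at least $1-e^{-3d\Lambda}$,
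\begin{equation}\label{eq:onestep}
\wh P_{z,n}f(W_I)\ge P_zf(W_I)-\lambda\Var_{P_z}W_I-\frac{12d\Lambda}{\lambda n}=f(P_zW_I)-\frac{12d\Lambda}{\lambda n}.
\end{equation}
The number of choices of $(\xi,a,n,I)$ is at most $2HZ\Gamma^{d-1}\cdot K\cdot2K\le\Gamma^{3d}/K$. So \eqref{eq:onestep} holds for all of them with probability at least $1-1/K$. We work on this event.

\emph{Induction.} Fix $\nu$ and a convex combination $u=\sum_{I\in\cJ(F^\pi)}w(I)\Ind_I$. Let $p_I(\xi)$ be the probability that $G\in I$ when $\pi$ is followed from $\xi$. We claim that, at every node,
\[
V^u_h(s,y)\ge\sum_Iw(I)f(p_I(\xi)).
\]
At step $H+1$ this follows from $f(v)\le v$. Assume it at step $h+1$. Then every action satisfies
\[
Q^u_h(s,y,a)\ge\sum_Iw(I)f(P_zW_I).
\]
Indeed, this is trivial if $Q^u_h(s,y,a)=1$, and otherwise it follows from \eqref{eq:bellman}, the induction hypothesis and \eqref{eq:onestep}. The mean of $P_zW_I$ over $a\sim\pi(\cdot\mid\xi)$ is $p_I(\xi)$, so averaging over $a$ and applying Jensen's inequality proves the claim. At the root it gives $V^u_1(s_1,0)\ge F^\pi(u)-\lambda$.

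For a general $u\in\cU$, replace each ray by the smaller one supplied by Lemma~\ref{lem:grid}. The result $v$ satisfies $v\le u$ and $F^\pi(u)\le F^\pi(v)+1/K$. By \eqref{eq:props}, $F^\pi(u)\le V^u_1(s_1,0)+\lambda+1/K$.
\end{proof}

\subsection{Proof: Planning Error}

\begin{proof}[Proof of Lemma~\ref{lem:planning}]
\emph{Step 1: deviations of one batch.} Fix a step $h$, a level vector $\nu$ and $j\in\{1,\dots,\Lambda\}$, and condition on the tapes of steps later than $h$. Let $\cG_{h,\nu,1}$ consist of the functions $(r,s')\mapsto V^v_{h+1}(s',r)$ with $v\in\cU_1$. For $j\ge2$, let $\cG_{h,\nu,j}$ consist of the functions
\[
(r,s')\mapsto\mathrm{clip}_{[0,1]}\Big(\beta_j^{-1}\big(V^v_{h+1}(s',r)-V^{v'}_{h+1}(s',r)\big)\Big),\qquad v,v'\in\cU_j .
\]
Unrolling \eqref{eq:bellman} shows that $V^v_{h+1}(s',r)$ depends on $v$ only through its values at $(AK)^{H-1}$ or fewer points, which do not depend on $v$. Thus any $n\le K$ outcomes $(r,s')$ involve at most $(AK)^H$ points. For $B$-bit rewards they also involve at most $H2^B$ points. Rays cut out at most $2q$ subsets of a set of $q$ points, and $2\min\{(AK)^H,H2^B\}\le\Gamma^d$. A member of $\cG_{h,\nu,j}$ is specified by at most $2^{j+1}$ rays, so the class has at most $\exp(2^{j+1}d\Lambda)$ restrictions to these outcomes. Each member is also a pointwise limit of members whose rays have rational endpoints, as one sees by approaching each ray from outside.

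For a batch $(z,n)$ at step $h$, define
\[
Y_{z,n}(\nu,j)=\frac{\lambda n}2\sup_{g\in\cG_{h,\nu,j}}\Big[(\wh P_{z,n}-P_z)g-4\lambda\Var_{P_z}g\Big]-2^{j+2}d\Lambda .
\]
By Lemma~\ref{lem:bernstein} with $m=n/2$, the conditional expectation of $e^{Y_{z,n}(\nu,j)}$ is at most $2Ke^{-4\Lambda}$.

\emph{Step 2: the order of the updates.} The level vectors of the rehearsal depend on all tapes, so we take a union bound over them, following \cite{zhang}. A \emph{schedule} $\sigma$ is a coordinatewise nondecreasing sequence of at most $K$ distinct level vectors, starting from $0$. It is determined by listing, for each batch $(z,n)$, the first position at which $\nu(z)\ge n$, if there is one. Hence there are at most $(K+1)^{Z\Lambda}$ schedules. Put
\[
Y_{z,n}(\sigma)=\max\Big\{0,\ \max_{\nu\in\sigma,\ j\le\Lambda}Y_{z,n}(\nu,j)\Big\}.
\]
Fix $\sigma$. Given the tapes of later steps, the variables $Y_{z,n}(\sigma)$ of a given step are independent, because the batches are disjoint. Each $e^{Y_{z,n}(\sigma)}$ has conditional expectation at most $1+2K^2\Lambda e^{-4\Lambda}\le2$. Integrating out steps $1,2,\dots,H$ in this order gives $\E\exp\sum_{z,n}Y_{z,n}(\sigma)\le2^{Z\Lambda}$.

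Let $Y_{z,n}$ denote the value of $Y_{z,n}(\sigma)$ at the schedule that the rehearsal follows. By Jensen's inequality,
\begin{equation}\label{eq:Y}
\E\sum_{z,n}Y_{z,n}\le\log\sum_\sigma\E\exp\sum_{z,n}Y_{z,n}(\sigma)\le Z\Lambda\log(2K+2)\le Z\Lambda^2 .
\end{equation}

\emph{Step 3: decomposition by scale.} Consider simulated episode $t$ and write $u=u_t$. Let $\tau$ be the step at which it aborts, with $\tau=H+1$ if it does not. The greedy action has value $1$ at an abort, so in either case
\begin{equation}\label{eq:terminal}
V^u_\tau(s_\tau,y_\tau)=\sum_Iw_t(I)X_t(I).
\end{equation}
Using Lemma~\ref{lem:dyadic}, set
\[
D^0_h=V^u_h,\qquad D^j_h=V^u_h-V_h^{u^{(j)}},\qquad \Delta^j_h=D^{j-1}_h-D^j_h\qquad(1\le j\le\Lambda).
\]
By \eqref{eq:props}, both $D^j_h$ and $\Delta^j_h$ take values in $[0,\beta_j]$.

Fix $h<\tau$, with triple $z$ and level $n=\nu(z)>0$. Below, $D^j_h$ is evaluated at $(s_h,y_h)$. Functions with index $h+1$ are evaluated at $(s',y_h+r)$, and $P$, $\wh P$ and $\Var$ refer to $P_z$, $\wh P_{z,n}$ and $\Var_{P_z}$. Define
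\[
\eta_{t,h}=\frac{12d\Lambda}{\lambda n}+\sum_{j=1}^\Lambda\big((\wh P-P)\Delta^j_{h+1}\big)_++\beta_\Lambda,
\qquad
\cE=\E\sum_{t=1}^T\sum_{h<\tau}\eta_{t,h}<\infty .
\]
The action taken is greedy for $u$, so $D^0_h\le12d\Lambda/(\lambda n)+\wh PD^0_{h+1}$. The same action is available for $u^{(j)}$, and $x\mapsto\min\{1,x\}$ is nondecreasing and $1$-Lipschitz. Hence $D^j_h\le\wh PD^j_{h+1}$ for $j\ge1$. Since $D^j=\sum_{j<j'\le\Lambda}\Delta^{j'}+D^\Lambda$, we obtain
\begin{equation}\label{eq:drift}
D^j_h-PD^j_{h+1}\le\eta_{t,h}\qquad(0\le j\le\Lambda).
\end{equation}
The event $\{h<\tau\}$ is decided before the outcome of step $h$ is read. Summing \eqref{eq:drift} with $j=0$ and using \eqref{eq:terminal} therefore shows that the left side of the lemma is at most $\cE$.

\emph{Step 4: total variance at each scale.} By \eqref{eq:drift}, $\eta_{t,h}\ge0$ and $0\le D^j\le\beta_j$,
\begin{align*}
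\Var D^j_{h+1}&=\big[P(D^j_{h+1})^2-(D^j_h)^2\big]+\big(D^j_h+PD^j_{h+1}\big)\big(D^j_h-PD^j_{h+1}\big)\\
&\le\big[P(D^j_{h+1})^2-(D^j_h)^2\big]+2\beta_j\eta_{t,h}.
\end{align*}
In expectation the brackets telescope to at most $\beta_j^2$ per episode. Thus $\E\sum_{t,h<\tau}\Var D^j_{h+1}\le T\beta_j^2+2\beta_j\cE$. Using $\Var\Delta^j\le2\Var D^{j-1}+2\Var D^j$ and $\beta_{j-1}=2\beta_j$, we get
\begin{equation}\label{eq:var}
\E\sum_{t=1}^T\sum_{h<\tau}\Var\Delta^j_{h+1}\le10T\beta_j^2+12\beta_j\cE .
\end{equation}

\emph{Step 5: solving for $\cE$.} The classes $\cU_j$ are nested and invariant under shifts. By \eqref{eq:props}, the function $(r,s')\mapsto\beta_j^{-1}\Delta^j_{h+1}(s',y_h+r)$ therefore belongs to $\cG_{h,\nu,j}$. The definition of $Y_{z,n}$ gives
\[
\big((\wh P-P)\Delta^j_{h+1}\big)_+\le\frac{4\lambda}{\beta_j}\Var\Delta^j_{h+1}+\frac{16d\Lambda+2\beta_jY_{z,n}}{\lambda n}.
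\]
Since $\sum_{j\ge1}\beta_j\le2$,
\[
\eta_{t,h}\le\sum_{j=1}^\Lambda\frac{4\lambda}{\beta_j}\Var\Delta^j_{h+1}+\frac{28d\Lambda^2+4Y_{z,n}}{\lambda n}+\beta_\Lambda .
\]
Each batch $(z,n)$ occurs in at most $n$ of these inequalities, and $TH\beta_\Lambda\le1$. Summing and applying \eqref{eq:Y} and \eqref{eq:var} yields
\[
\cE\le80\lambda T+48\lambda\Lambda\,\cE+\frac{32\,dZ\Lambda^3}\lambda+1 .
\]
As $48\lambda\Lambda\le1/2$, we conclude that $\cE\le160\lambda T+66\,dZ\Lambda^3/\lambda$.
\end{proof}

\subsection{Proof: Error Bound for the Matched CDFs}

\begin{proof}[Proof of Theorem~\ref{thm:match}]
Let $\E_t$ denote expectation given the rehearsal before episode $t$. Let $\alpha_t$ be the conditional probability that this episode aborts, and put $\zeta_t(I)=X_t(I)-\E_tX_t(I)$. Then $F^{\pi_t}(I)\ge\E_tX_t(I)-\alpha_t$. Write $t\in i$ for the episodes of block $i$. Since $F^{\bar\pi_i}$ is the average of the laws $F^{\pi_t}$, Lemma~\ref{lem:grid} gives
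\begin{equation}\label{eq:split}
T_i\|F_i-F^{\bar\pi_i}\|_\infty\le\max_I\sum_{t\in i}\big(F_i(I)-X_t(I)\big)+\max_I\sum_{t\in i}\zeta_t(I)+\sum_{t\in i}\alpha_t+\frac{T_i}K,
\end{equation}
where the maxima are over $\cJ(F_i)$.

Exponential weights with rate $\lambda$, $q$ experts and gains in $[-1,1]$ has regret at most $(\log q)/\lambda+\lambda T_i/2$ on every sequence of length $T_i$ \cite[Theorem~2.2, rescaled]{cbl}. Here $\log q\le\Lambda$. Also, $F_i\in\cC_\nu$ implies $F_i(u_t)\le V^{u_t}_1(s_1,0)+\lambda+1/K$. The first term of \eqref{eq:split} is thus at most
\[
\sum_{t\in i}\Big(V^{u_t}_1(s_1,0)-\sum_Iw_t(I)X_t(I)\Big)+\frac{3\lambda T_i}2+\frac{T_i}K+\frac\Lambda\lambda .
\]

For the second term, consider the following product over the blocks begun by episode $t$:
\[
\Phi_t=\prod_i\frac1{|\cJ(F_i)|}\sum_{I\in\cJ(F_i)}\exp\sum_{t'\in i,\ t'\le t}\Big(\lambda\zeta_{t'}(I)-\frac{\lambda^2}8\Big).
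\]
Each new factor starts at $1$, and the block containing episode $t$ and its target are known before that episode. By Hoeffding's lemma, $\Phi_t$ is a supermartingale with $\Phi_0=1$, so $\E\log\Phi_T\le0$. There are at most $Z\Lambda$ blocks, and keeping only the largest term of each factor gives
\[
\E\sum_i\max_I\sum_{t\in i}\zeta_t(I)\le\frac{\lambda T}8+\frac{Z\Lambda^2}\lambda .
\]

Finally, $\E\sum_t\alpha_t\le4Z\Lambda$. Sum \eqref{eq:split} over the blocks and apply Lemma~\ref{lem:planning}. The expected total is at most
\[
160\lambda T+\frac{66\,dZ\Lambda^3}\lambda+2\lambda T+\frac{2Z\Lambda^2}\lambda+4Z\Lambda+1\le162\lambda T+\frac{70\,dZ\Lambda^3}\lambda .\qedhere
\]
\end{proof}

\subsection*{Auxiliary Lemma}

The next lemma is proved by symmetrization with a quadratic offset, as in \cite{liang}.

\begin{lemma}\label{lem:bernstein}
Let $\cG$ be a class of measurable $[0,1]$-valued functions, each of which is a pointwise limit of a sequence from a fixed countable subclass. Suppose that $\cG$ has at most $\Pi$ restrictions to any $2m$ points. Let $\wh P$ be the empirical distribution of $m$ independent draws from $P$. For $0<\lambda\le1/10$,
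\[
\E\exp\Big(\lambda m\sup_{g\in\cG}\big[(\wh P-P)g-4\lambda\Var_Pg\big]\Big)\le3m\Pi .
\]
\end{lemma}

\begin{proof}
By dominated convergence we may take $\cG$ countable. For $g\in\cG$ and $c\in\{0,1/m,\dots,1\}$, let
\[
\psi_{g,c}(x,x')=\lambda\big(g(x)-g(x')\big)-4\lambda^2\big(g(x')-c\big)^2 .
\]
Put $p=\lambda(g(x)-c)$ and $q=\lambda(g(x')-c)$, so that $|p|,|q|\le1/10$. Then
\[
\tfrac12\big(e^{\psi_{g,c}(x,x')}+e^{\psi_{g,c}(x',x)}\big)=e^{-2(p^2+q^2)}\cosh\big((p-q)(1+2p+2q)\big)\le1,
\]
because $\cosh v\le e^{v^2/2}$, $(p-q)^2\le2(p^2+q^2)$ and $1.4^2<2$.

Let $x_1,\dots,x_m$ be the sample and $x'_1,\dots,x'_m$ an independent copy. Swapping each pair $(x_l,x'_l)$ independently with probability $1/2$ preserves their joint law. Given the $2m$ points, there are at most $(m+1)\Pi$ distinct choices of $(g,c)$. Bounding the supremum by a sum and averaging over the swaps gives
\[
\E\sup_{g,c}\exp\sum_{l=1}^m\psi_{g,c}(x_l,x'_l)\le(m+1)\Pi .
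\]
By Jensen's inequality, the same bound holds when the sum is replaced by its mean over the copy, which is $\lambda m[(\wh P-P)g-4\lambda P(g-c)^2]$. For each $g$, some $c$ has $P(g-c)^2\le\Var_Pg+1/m^2$. The expectation in the lemma is therefore at most $e^{4\lambda^2/m}(m+1)\Pi\le3m\Pi$.
\end{proof}

\section{Proofs for the Regret of ODR (Section~\ref{sec:odr})}

We run ODR and the unrestricted rehearsal of Section~\ref{sec:rehearse} on the same tapes. Until ODR declares failure, its simulated episodes coincide with those of the unrestricted rehearsal.

\begin{proof}[Proof of Lemma~\ref{lem:supply}]
Let $q^\pi(z)$ be the probability that a true episode of $\pi$ visits $z$. In the unrestricted rehearsal, let $\mu(z)$ be the running sum of $q^{\pi_t}(z)$. Episode $t$ visits $z$ at most once, with conditional probability at most $q^{\pi_t}(z)$. Hence $\exp(N(z)-2\mu(z))$ is a supermartingale in the filtration of the rehearsal.

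In the real interaction, let $\mu'(z)$ be the running sum of $q^{\pi^k}(z)$. Since ODR uses only observed data and $1-e^{-1}\ge1/2$, the process $\exp(\mu'(z)/2-R(z))$ is a supermartingale in the filtration of the real episodes.

Apply Ville's inequality to each of these $2Z$ processes. With probability at least $1-2Ze^{-\Lambda}\ge1-1/K$, at all times and for all $z$,
\[
N(z)\le2\mu(z)+\Lambda,\qquad R(z)\ge\mu'(z)/2-\Lambda .
\]
On this event, consider the start of a block before which no failure has occurred. Then $\mu'(z)=12\mu(z)$, so $R(z)\ge3N(z)-4\Lambda$. If $\nu(z)>0$, then $N(z)\ge4\Lambda$, and so $R(z)\ge2N(z)\ge2\nu(z)$. If $\nu(z)=0$, the test passes trivially. By induction, failure never occurs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix a policy $\pi$. With probability at least $1-2/K$, the event of Lemma~\ref{lem:optimism} holds and ODR does not fail. In that case $\rho(F^\pi)\le\rho(F_i)+L/K$ for every block. At most $11$ real episodes lie outside the blocks, so
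\[
\sum_{k=1}^K\big(\rho(F^\pi)-\rho(F^{\pi^k})\big)\le12L+12L\sum_iT_i\|F_i-F^{\bar\pi_i}\|_\infty .
\]
The right side is a nonnegative function of the unrestricted rehearsal. Off the event, the left side is at most $LK$. Taking expectations, applying Theorem~\ref{thm:match} and then taking the supremum over $\pi$ gives
\[
\E\,\Reg(K)\le L\Big(14+162\lambda K+\frac{840\,dZ\Lambda^3}\lambda\Big)\le C'L\Big(\sqrt{dZK\Lambda^3}+dZ\Lambda^4\Big)
\]
for a universal $C'\ge1$. The theorem follows from $\Reg(K)\le LK$ and $\min\{K,dZ\Lambda^4\}\le\Lambda^2\sqrt{dZK}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:round}]
Replace each reward $r$ by $2^{-B}\min\{\lfloor2^Br\rfloor,2^B-1\}$. This defines an MDP with $B$-bit rewards, and it changes every return by at most $H2^{-B}$. Every policy of the rounded MDP can be run in the original one. Conversely, every original policy can be run in the rounded MDP, by drawing the unrounded reward from its conditional law given the triple and the rounded outcome. In both directions $\rho$ changes by at most $L'H2^{-B}$. Now apply Theorem~\ref{thm:upper} to the rounded MDP.
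\end{proof}

\section{Proof of the Lower Bound (Section~\ref{sec:lower})}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We describe integer rewards, which are then multiplied by any $\kappa>\omega$. With this scaling, $\rho_\omega(F^\pi)=\max_c\Prob^\pi(G=c)$.

\emph{The MDPs.} Let $m=\lfloor d/8\rfloor\ge d/16$. Let $2^{H_1}$ be the largest power of two not exceeding $S/2$, and let $H_2=H-H_1-2m-2$. Since $H_1\le H/4$ and $2m\le H/4$, we have $H_2\ge H/2-2\ge\max\{16,H/3\}$. The actions are $0,\dots,A-1$. Wherever the agent chooses a bit, all nonzero actions count as $1$. An episode has three phases, and states are reused between steps.

\begin{enumerate}
\item In the first $H_1$ steps, the agent walks down a binary tree, with zero rewards, to one of $2^{H_1}$ leaf states. The remaining states, of which there are at least $S/2$, are called idle.
\item In each of the next $H_2$ steps, action $0$ at a leaf stays there with zero reward. Each triple of this phase consisting of a step, a leaf and a nonzero action is an \emph{arm}. An arm draws $X\in\{0,1\}^{m+1}$, pays $\sum_{l=0}^m(1-X_l)5^l$, and moves to an idle state. There the agent waits with zero reward until the phase ends. At the last step of the phase, action $0$ at a leaf instead behaves like a null arm, defined below. Thus every episode draws exactly one $X$.
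\item In the next $2m+1$ steps, starting from any state, the agent chooses bits $a_0,a_1,a'_1,\dots,a_m,a'_m$. It receives $a_0$ for the first bit, and $2a_l5^l$ and $a'_l5^l$ for the others. Two states record the parity of $a_0+a_1+\dots+a_m$. The final step pays $0$ if this parity is even. If it is odd, the final step pays $5^{m+1}$ or $2\cdot5^{m+1}$ according to a fair coin.
\end{enumerate}

The number of arms is $M=2^{H_1}(A-1)H_2\ge\max\{16,Z/24\}$. All rewards are at most $2\cdot5^{m+1}<2^{8m}\le2^B$.

For every arm, $X_{1:m}=e_p+e_q\bmod2$, where $e_1,\dots,e_m$ are the standard basis vectors and $p,q$ are independent and uniform on $\{1,\dots,m\}$. For a \emph{null} arm, $X_0$ is an independent fair bit. In the MDP $\mathcal M_0$, all arms are null. For an arm $z$ and $\theta\in\{0,1\}^m$, the MDP $\mathcal M_{z,\theta}$ differs from $\mathcal M_0$ only at $z$. There, given $X_{1:m}$, we have $X_0=\langle\theta,X_{1:m}\rangle\bmod2$ with probability $\frac12+\varepsilon$, where
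\[
\varepsilon=\min\Big\{\frac12,\sqrt{\frac{mM}{256K}}\Big\}.
\]
The vector $X$ takes at most $2m^2$ values. If $S\ge d^2$, we can assign a different idle state to each value and record the final coin in the last state. The reward is then a function of $(h,s,a,s')$ that is the same in all of these MDPs.

\emph{Values of policies.} Let $p_z(\pi)$ be the probability that $\pi$ pulls arm $z$. It is the same in all of these MDPs, since the dynamics are deterministic until an arm is pulled. We claim that, in $\mathcal M_{z,\theta}$,
\begin{equation}\label{eq:gap}
\sup_{\pi'}\rho_\omega(F^{\pi'})-\rho_\omega(F^\pi)\ge\varepsilon\big(1-p_z(\pi)\big).
\end{equation}
There are no carries, so the lowest $m+1$ base-$5$ digits of the return are
\[
c_0=1-X_0+a_0,\qquad c_l=1-X_l+2a_l+a'_l\quad(1\le l\le m).
\]
A value $c\ge5^{m+1}$ requires a particular outcome of the final coin, so it has probability at most $\frac12$. A value $c<5^{m+1}$ requires even parity. Given $c$ and $X_{1:m}$, the digits $c_1,\dots,c_m$ determine $a_1,\dots,a_m$. The parity then determines $a_0$, and $c_0$ determines $X_0$. So $G=c$ forces $X_0$ to equal a fixed function of $X_{1:m}$. This has probability at most $\frac12$ after a null arm and at most $\frac12+\varepsilon$ after arm $z$. Hence $\rho_\omega(F^\pi)\le\frac12+\varepsilon p_z(\pi)$.

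On the other hand, consider the policy that pulls $z$, reads $X$ from the reward, and chooses $a_0=X_0$ and $2a_l+a'_l=\theta_l+X_l$. Its digits $c_0=1$ and $c_l=1+\theta_l$ are constant, and $a_l=\theta_lX_l$. The parity is even exactly when $X_0=\langle\theta,X_{1:m}\rangle\bmod2$. Its return therefore has an atom of mass $\frac12+\varepsilon$, which proves \eqref{eq:gap}.

\emph{A neglected arm.} Let $K_z$ be the number of episodes in which the algorithm pulls $z$. The sum of $K_z/K+p_z(\wh\pi)$ over all arms is at most $2$. So for some arm $z$, this quantity has mean at most $2/M$ under $\mathcal M_0$. Put $n=\lfloor8K/M\rfloor$ and
\[
\mathcal B=\{K_z\le n\ \text{ and }\ p_z(\wh\pi)\le1/2\}.
\]
Outside $\mathcal B$ we have $K_z/K+p_z(\wh\pi)>8/M$, because $M\ge16$. By Markov's inequality, $\mathcal B$ has probability at least $3/4$ under $\mathcal M_0$.

\emph{Change of measure.} The event $\mathcal B$ is determined by the first $n$ entries of tape $z$, the other tapes and the algorithm's random seed. Of these, only the first have a different law under $\mathcal M_{z,\theta}$. We compare their null law with their law under a uniformly random $\theta$, by the second-moment method \cite{ingster}.

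The likelihood ratio of one entry is $1+2\varepsilon\phi_\theta(X)$, where $\phi_\theta(X)=(-1)^{X_0+\langle\theta,X_{1:m}\rangle}$. Under the null law,
\[
\E\phi_\theta=0,\qquad \E[\phi_\theta\phi_{\theta'}]=U^2,\qquad\text{where }U=\frac1m\sum_{l=1}^m(-1)^{\theta_l+\theta'_l}.
\]
For independent uniform $\theta$ and $\theta'$, the variable $U$ is an average of $m$ independent signs. If $\gamma$ is an independent standard Gaussian and $0\le x<m/2$, then
\[
\E e^{xU^2}=\E e^{\sqrt{2x}\,\gamma U}\le\E e^{x\gamma^2/m}=(1-2x/m)^{-1/2}.
\]
Since $4\varepsilon^2n\le m/8$, the $\chi^2$-divergence of the mixture from the null law is
\[
\E(1+4\varepsilon^2U^2)^n-1\le(3/4)^{-1/2}-1\le1/4 .
\]
The total variation distance is at most $\frac12\sqrt{\chi^2}\le1/4$. Therefore $\mathcal B$ has probability at least $1/2$ under $\mathcal M_{z,\theta}$ for some $\theta$. By \eqref{eq:gap} and $mM\ge dZ/384$, the expected suboptimality of $\wh\pi$ in this MDP is at least
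\[
\frac\varepsilon4=\min\Big\{\frac18,\frac1{64}\sqrt{\frac{mM}K}\Big\}\ge\frac1{1300}\min\Big\{1,\sqrt{\frac{dZ}K}\Big\}.
\]
The regret bound follows by letting $\wh\pi$ be the policy of a uniformly chosen episode.
\end{proof}

\end{document}
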